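# Approximation Schemes for Loosely-Coupled Markov Decision Processes with a Joint Risk Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that act in separate Markov decision processes (MDPs), without communicating, may still draw on a common stock of consumable resources. A bound on their expected consumption is a linear constraint. A bound on the probability that the stock runs out is nonconvex and involves all the agents at once. We show that such problems can be solved almost optimally for any number of agents. We assume that consumption is integer-valued, that the budget is counted in unary, and that the numbers of resource types are fixed.

For every fixed $\varepsilon>0$, we find in polynomial time an allocation and policies that earn at least the optimal reward, leave the budget unchanged, and exceed the permitted failure probability by at most $\varepsilon$. If the agents can quit and the permitted probability is a constant in $(0,1)$, we satisfy the constraint exactly and earn a $1-\varepsilon$ fraction of the optimum. When the budget is replaced by an *arbitrary* bounded, tabulated penalty on the total consumption, we obtain the first guarantee in quasi-polynomial time. Already for two agents, the first scheme cannot be made fully polynomial unless P = NP, and the second cannot be made polynomial unless planted cliques can be detected in polynomial time.

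## Introduction

We study how to equip a team of planning agents, and how to choose their policies, when the team must limit the risk of exhausting a shared resource. Dolgov and Durfee (2004) showed that agents which interact only through resources can be planned for without building their joint state space. Their mixed integer program distributes equipment and accommodates bounds on expected consumption. They also pointed out that, when over-consumption is dangerous, one would rather bound its probability.

That change removes the property on which their method rests. Expected consumption is a sum of one linear term per agent. The probability of over-consumption depends on the convolution of all the agents' consumption distributions.

Planning methods commonly replace the risk constraint by a conservative one. They use the inequalities of Markov (Dolgov & Durfee 2003), Hoeffding (de Nijs *et al.* 2017) or Cantelli (Fu & Dubey 2026), or they split the risk into components (Sundarsingh, Renganathan, & Kantaros 2026). This ensures safety but not near-optimal reward. McMahan (2025) proves bicriteria guarantees for a single, centrally controlled MDP, which for a team would have exponential size.

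The closest guarantees come from stochastic combinatorial optimization. The schemes of Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) allow general distributions, but they relax the probability and also enlarge the budget by a factor $1+\varepsilon$. De (2018) keeps the budget, for distributions that are Bernoulli, have a common support of constant size, or are hypercontractive. Discontinuous objectives can be handled by covering sums of independent variables in total variation (Daskalakis & Papadimitriou 2015; Diakonikolas, Kane, & Stewart 2016), but those covers are exponential in the number of values that one summand can take.

Our contributions are the following. In each of them, consumption is integral, the budget is counted in unary, and the numbers of resource types are fixed.

- **Arbitrary coupling through the total.** The risk may be the expectation of any tabulated $[0,1]$-valued function of the team's consumption. We match the optimal reward, with excess risk $\varepsilon$, in quasi-polynomial time (Theorem 2). The function need not be smooth or monotone, and the agents need not be small or alike.
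- **Budgets.** For the probability of exceeding a budget, the same guarantee takes polynomial time for fixed $\varepsilon$ (Theorem 3). For agents that can quit and a constant risk level, this gives a polynomial-time approximation scheme that violates no constraint (Corollary 1).
- **Limits.** Under standard hypotheses, neither kind of running time can be improved to the next kind, even for two agents (Theorem 1).

To our knowledge, neither algorithmic guarantee was previously available for general agents. The method behind Theorem 2 also computes approximate Nash equilibria in games whose payoffs depend on such a total (Corollary 2).

We first give an example and define the model. We then examine the structure of policies and the complexity of the problem, and finally present the algorithms.

### Motivating Example

Suppose that $n$ rovers draw energy from one base station, and that the mission is lost if the station is drained. If each rover uses a bounded random amount, the total typically has mean of order $n$ and fluctuations of order $\sqrt n$. The difference between a risk of 1% and a risk of 99% then lies within a window of order $\sqrt n$. Enlarging the budget by a factor $1+\varepsilon$ adds an amount of order $\varepsilon n$, which for a large team erases that difference. This is why we keep the budget fixed.

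Other missions have no single threshold. Samples may be shipped in containers of fixed size, or two instruments may have to collect matching amounts of data. Success is then an irregular function of the team's totals, and we want to allow this as well.

## The Model

### Markov Decision Processes

Agent $m\in\{1,\dots,n\}$ has a finite MDP with initial distribution $\alpha^m_i$, transition probabilities $p^m_{iaj}$ and rewards $r^m_{ia}$. After action $a$ in state $i$, its process stops with probability $1-\sum_j p^m_{iaj}$. The action also uses a vector $h^m_{ia}\in\mathbb Z_{\ge0}^d$ of $d$ consumable resources.

In addition, there are $K$ types of *tools*, the operationalization resources of Dolgov and Durfee (2004). Each action requires some set of tools, and every state has an action that requires none. Before execution, each agent receives a *bundle* in $\{0,1\}^K$ that satisfies its own linear capacity constraints. The bundles must sum to at most a given supply vector.

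### Assumptions

All data are rational, and every policy stops in finite expected time. A policy may depend on the agent's own history and private random bits. The agents neither communicate nor share randomness, so their trajectories are independent.

We say that an agent *can quit* if it has a policy that needs no tools, consumes nothing and earns nothing. We assume this only where it is stated.

## Problem Description

We are given an integer $B$, a risk level $\delta$, and a *penalty* $u:\mathbb Z^d\to[0,1]$. The penalty is tabulated on $\{0,\dots,B\}^d$ and equals $1$ elsewhere.

A *plan* consists of an admissible allocation of bundles and, for each agent, a policy that uses only its bundle. The *value* $V$ of a plan is the sum of the agents' expected rewards. Let $X_m$ be the total consumption of agent $m$. The problem is

$$\mathrm{OPT}(\delta)=\max V\quad\Big|\quad \mathrm{risk}:=\mathbb E\,u\Big(\sum_m X_m\Big)\le\delta. \tag{1}$$

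In a *budget problem* there is a vector $b\in\{0,\dots,B\}^d$, and the risk is the probability that $\sum_mX_m$ exceeds $b$ in some coordinate.

An *$\varepsilon$-relaxed solution* is a plan with value at least $\mathrm{OPT}(\delta)$ and risk at most $\delta+\varepsilon$. An algorithm may report infeasibility only if (eq. 1) is infeasible. Throughout, $0<\varepsilon\le1/2$.

We measure running time in terms of

$$N=\max\{\text{bit length of the input},\ (B+2)^d\}.$$

Capping each coordinate of each $X_m$ at $B+1$ does not change the risk. We therefore take $X_m$ to lie in $\Omega=\{0,\dots,B+1\}^d$.

## Problem Properties

### Policy Structure

A policy matters only through its expected reward and the law of its consumption. For a given agent and bundle, we call the set of attainable pairs (law, reward) a *menu*. The following description of menus is standard.

**Proposition 1** *Every menu is the linear image of a polytope with a description of size polynomial in $N$. A policy can be recovered from any point of that polytope in polynomial time.*

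**Proof:** Delete the actions that the bundle does not enable, and add the capped consumption so far to the state. In the resulting transient MDP, the occupancy measures of all policies are exactly the solutions of

$$\sum_a x_{ja}-\sum_{i,a}p_{iaj}x_{ia}=\alpha_j,\qquad x\ge0.$$

Each solution is realized by the stationary policy that chooses $a$ in state $i$ with probability proportional to $x_{ia}$ (Kallenberg 1983; Altman 1999). The expected reward is linear in $x$, and so is the probability of stopping with a given consumption. ■

In budget problems, a small excess of risk can be removed without any coordination. The inequality below is a relative of a known inequality for monotone events in percolation (Grimmett 1999).

**Proposition 2** *Consider a plan with risk $\delta'$ for a budget problem in which all agents can quit. Let each agent independently quit with probability $\varepsilon$, and otherwise follow the plan. The value is multiplied by $1-\varepsilon$, and the budget is respected with probability at least $(1-\delta')^{1-\varepsilon}$.*

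**Proof:** The statement about the value is immediate. Let $\tilde X$ equal $0$ with probability $\varepsilon$, and $X$ otherwise. If $g\ge0$ is nonincreasing on $\mathbb Z^d_{\ge0}$ and $g(0)>0$, then

$$\mathbb E\,g(\tilde X)^{1-\varepsilon}\ \ge\ g(0)^{-\varepsilon}\big(\varepsilon g(0)+(1-\varepsilon)\mathbb E g(X)\big)\ \ge\ (\mathbb E g(X))^{1-\varepsilon}.$$

The first step uses $g\le g(0)$, and the second is the weighted arithmetic–geometric mean inequality. The outer inequality is trivial if $g(0)=0$.

The indicator of respecting the budget is nonincreasing in each $X_m$, and remains so when other agents are averaged out. Applying the inequality to one agent at a time proves the claim. ■

### Complexity

The hardness result of Dolgov and Durfee (2004) comes from the tools. A risk constraint creates hardness of its own.

**Theorem 1** *The following hold for $n=2$, $d=1$ and $K=0$.*

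*(a) Consider budget problems with $\delta\in[1/4,1/2]$ and agents that can quit. Suppose that an algorithm finds an $\varepsilon$-relaxed solution, or that it finds a feasible plan of value at least $(1-\varepsilon)\mathrm{OPT}(\delta)$. If it runs in time $\mathrm{poly}(N,1/\varepsilon)$, then P = NP. If it runs in time $f(\varepsilon)N^{O(1)}$ for a computable $f$, then FPT = W[1].*

*(b) Suppose that $1/5$-relaxed solutions for arbitrary penalties can be found in time $T(N)$. Then the random graph $G(v,1/2)$ can be distinguished, with high probability, from one with a planted clique of size $\lceil v^{1/3}\rceil$, in time $T(v^{O(1)})+v^{O(1)}$.*

**Proof:** (a) We reduce from MULTICOLORED CLIQUE, which is NP-hard, and W[1]-hard in the clique size $k$ (Fellows *et al.* 2009). The graph has $k\ge2$ parts, each numbered $1,\dots,v$. We may assume that every two parts are joined by an edge.

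Number the pairs (part, sign) by *levels* $z\in\{0,\dots,2k-1\}$. The *position* of vertex $x$ is $z(v+1)+x$ under the sign $+$, and $z(v+1)+(v+1-x)$ under the sign $-$, where $z$ is the corresponding level. The budget is $B=2k(v+1)$. Each agent first either quits or takes part, and taking part earns reward $1$.

- Agent 1 is shown a uniformly random part and chooses a vertex in it. A random sign is then drawn, and the agent consumes the vertex's position.
- Agent 2 is shown a uniformly random pair of parts and chooses an edge between them. A random endpoint and sign are then drawn, and the agent consumes $B$ minus that endpoint's position.

The budget is exceeded exactly when both take part and the first position is the larger. The two levels are independent and uniform. The first level is therefore the larger with probability $\delta:=\frac12-\frac1{4k}$. When the two parts agree but the two vertices differ, exactly one common sign causes a further failure.

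If a multicolored clique exists, both agents can follow it, which gives value $2$ and risk $\delta$.

Otherwise, any two deterministic policies that take part disagree on one of the $k(k-1)$ combinations of pair and endpoint. Their risk is then at least $\delta+g$, where $g=1/(4k^3)$. By averaging, the same holds for randomized policies. If the agents take part with probabilities $p_1$ and $p_2$, feasibility requires $p_1p_2\le\delta/(\delta+g)\le1-g$. The value is then $p_1+p_2\le1+p_1p_2\le2-g$. Either kind of algorithm, run with $\varepsilon=g/3$, separates the two cases.

(b) The reduction follows familiar ones for two-player games (Hazan & Krauthgamer 2011; Aaronson, Impagliazzo, & Moshkovitz 2014). Let $k=\lceil20\ln v\rceil$. Split the vertices $0,\dots,v-1$ into $2k$ nearly equal parts, $k$ for each agent. Each agent is shown one of its parts at random and chooses a vertex in it. Agent 1 consumes its vertex $x$, and agent 2 consumes $v$ times its vertex $y$. The total determines $x$ and $y$. The penalty is $0$ if they are adjacent and $1$ otherwise. All rewards are zero, and $\delta=0$.

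With high probability, a planted clique meets every part, so risk $0$ is attainable. In $G(v,1/2)$, a fixed pair of deterministic policies has risk at most $1/4$ with probability at most $e^{-k^2/8}$. There are at most $v^{2k}$ such pairs. Hence, with high probability, every plan has risk greater than $1/4$. ■

## Solution Method

Both algorithms build a list of plans in which every plan is suitably represented. The risk of each listed plan can be computed exactly by convolution. We return the most valuable listed plan that respects the tool supply and has risk at most $\delta+\varepsilon$.

We write $*$ for convolution and $e_x$ for the point mass at $x$. For a signed measure $\sigma$ on $\mathbb Z^d$, let

$$\|\sigma\|_u=\sup_{t\in\mathbb Z^d}\Big|\sum_x\sigma(x)\,u(x+t)\Big|.$$

For every probability law $R$ we have

$$\|\sigma*R\|_u\le\|\sigma\|_u\le\|\sigma\|_1. \tag{2}$$

### Arbitrary Penalties

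**Theorem 2** *For any number of agents and any penalty, an $\varepsilon$-relaxed solution can be computed deterministically in time $\exp(\mathrm{poly}(K,\log N,1/\varepsilon))$.*

For two agents, one could replace each law by a few samples from it, as Lipton, Markakis, and Mehta (2003) do. For $n$ agents, the errors of such replacements add up, and reducing each of them to $\varepsilon/n$ would take exponential time. We will instead make each error proportional to the *entropy* that the replaced agents add. The total entropy is only polylogarithmic.

Let $W=n(B+1)$ and $\mathcal G=\{0,\dots,W\}^d$. The consumption of any set of agents lies in $\mathcal G$, so its entropy $H$, in nats, is at most $\ell=\lceil\ln|\mathcal G|\rceil=O(\log^2N)$. For laws $P$ and $R$, define

$$I(P\mid R)=H(P*R)-H(R)=\mathbb E_{x\sim P}\,\mathrm{KL}(e_x*R\,\|\,P*R)\ \ge0 .$$

The next lemma gives an error that is linear in this quantity. It needs two independent sources of smoothing.

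**Lemma 1** *For every $\gamma\in(0,1)$, a set $\mathcal N$ of signed measures on $\mathcal G$ with the following property can be listed in time $\exp(\mathrm{poly}(\log N,1/\gamma))$. Let $P,R_1,R_2$ be laws on $\mathcal G$, let $1/n\le\lambda\le2\ell+5$, and suppose that $I(P\mid R_j)\le\lambda$ for $j=1,2$. Then some $\sigma\in\mathcal N$ satisfies*

$$\|(P-\sigma)*R_1*R_2\|_u\le\gamma\lambda .$$

**Proof:** We first measure the size of a shift. Let

$$\rho_j(x)=\big\|\sqrt{e_x*R_j}-\sqrt{R_j}\big\|_2,\qquad \rho=\max(\rho_1,\rho_2).$$

By translation invariance, $\rho(x+y)\le\rho(x)+\rho(y)$. For $x\ne0$, the shift $(W+1)x$ moves $R_j$ off its own support. Hence $\rho(x)\ge1/(W+1)$.

Let $X,X'$ be independent with law $P$. Since $\mathrm{KL}(p\,\|\,q)\ge\|\sqrt p-\sqrt q\|_2^2$,

$$\mathbb E\rho_j(X-X')^2\le2\,\mathbb E\big\|\sqrt{e_X*R_j}-\sqrt{P*R_j}\big\|_2^2\le2\lambda .$$

Thus some $a$ in the support of $P$ has $\mathbb E\rho(X-a)^2\le4\lambda$. We translate $P$ so that $a=0$, and translate back at the end.

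Next we show that small shifts act almost additively. Put $D_x=e_x-e_0$, so that $D_{x+y}=D_x+D_y+D_x*D_y$. The Cauchy–Schwarz inequality gives $\|D_x*R_j\|_1\le2\rho(x)$. Using one smoothing law for each factor,

$$\|D_x*D_y*R_1*R_2\|_1\le4\rho(x)\rho(y).$$

If $\rho(y_1),\dots,\rho(y_r)\le\beta$, adding the points one at a time therefore gives

$$\Big\|\Big(D_{y_1+\dots+y_r}-\sum_iD_{y_i}\Big)*R_1*R_2\Big\|_1\le2r^2\beta^2. \tag{3}$$

We now choose a dissociated set, a standard device of additive combinatorics (Tao & Vu 2006). Go through the nonzero support points of $P$ in order of nondecreasing $\rho$. Keep a point if all subset sums of the kept points remain distinct. If $k$ points are kept, then $2^k\le(2kW+1)^d$, so $k=O(\log^2N)$.

For every nonzero support point $x$, there are disjoint sets $A,A'$ of kept points, all of size $\rho$ at most $\rho(x)$, such that

$$x+\sum_{y\in A}y=\sum_{y\in A'}y .$$

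For a kept point, take $A=\emptyset$ and $A'=\{x\}$. For any other point, use the coincidence of sums that caused its rejection. Define $E_0=0$ and

$$E_x=D_x+\sum_{y\in A}D_y-\sum_{y\in A'}D_y .$$

Applying (eq. 3) to the two sides of the relation gives

$$\|E_x*R_1*R_2\|_1\le2(k+1)^2\rho(x)^2. \tag{4}$$

We can now write

$$P=\big[e_0+\mathbb E(D_X-E_X)\big]+\mathbb E\,E_X .$$

The bracket is supported on $0$ and the kept points, and we retain it exactly. We approximate the last term by sampling.

Let $\kappa=\mathbb E\rho(X)^2\le4\lambda$. If $\kappa=0$, the last term vanishes. Otherwise, draw $s$ independent points, choosing $x$ with probability $P(x)\rho(x)^2/\kappa$, and average the measures $\kappa E_x/\rho(x)^2$. This average has expectation $\mathbb E\,E_X$.

By (eq. 4), each sampled measure, convolved with $R_1*R_2$, has $\ell_1$ norm at most $8(k+1)^2\lambda$. The translates of $u$ have at most $(3W+1)^d+1$ different restrictions to the box that supports these measures. By Hoeffding's inequality and a union bound, some sample of size $s=O((k+1)^4\ell/\gamma^2)$ has error at most $\gamma\lambda/2$ against every translate.

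The resulting signed measure has at most $s+k+1$ atoms, all in the support of $P$. Its coefficients are bounded by a polynomial in $N$, because $\rho(x)\ge1/(W+1)$. Rounding them to multiples of $\gamma/(2n(s+k+1))$ adds an error of at most $\gamma\lambda/2$. We take $\mathcal N$ to consist of all signed measures on $\mathcal G$ with this sparsity, magnitude and precision. ■

**Proof of Theorem 2:** Set

$$\gamma=\frac{\varepsilon}{3(\lceil\log_2n\rceil+1)(2\ell+5)}$$

and take $\mathcal N$ from Lemma 1.

To keep all computations rational, fix a concave piecewise-linear function $g$ on $[0,1]$, with rational coefficients and $\mathrm{poly}(n|\mathcal G|)$ pieces, such that

$$0\le g(p)\le-p\ln p\le g(p)+\frac1{n|\mathcal G|}.$$

Put $\hat H(P)=\sum_xg(P(x))$ and $\hat I(P\mid R)=\hat H(P*R)-\hat H(R)$. When $R$ and $P*R$ lie on $\mathcal G$, we have $0\le\hat H\le\ell$ and $|\hat I-I|\le1/n$. The integer

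$$q(P\mid R)=\lceil n\hat I(P\mid R)\rceil+2$$

then satisfies

$$nI(P\mid R)+1\le q(P\mid R)\le n\hat I(P\mid R)+3. \tag{5}$$

*Candidates.* Arrange the agents as the leaves of a balanced binary tree. The algorithm is a recursive procedure. Its arguments are a node, with agent set $T$, and a *context* $(R_1,R_2)$. The context consists of the consumption laws of two disjoint sets of agents that precede $T$.

A *candidate* specifies a bundle and a menu point for each agent of $T$, a division of $T$ into two *piles*, and a positive integer *credit* $q$. Let $P_1,P_2$ be the consumption laws of its piles, and let $P=P_1*P_2$. Its *gain* is

$$G=\hat I(P_1\mid R_1)+\hat I(P_2\mid R_2).$$

At a node of height $h$, the procedure returns a list with two properties.

**(A)** Every listed candidate has $q\le nG+5|T|$. In particular, $q\le n(2\ell+5)$.

**(B)** Take any bundles and menu points for $T$, with total consumption law $P^\circ$. Some listed candidate uses the same numbers of tools, earns at least as much, and satisfies

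$$\|(P^\circ-P)*R_1*R_2\|_u\le3\gamma(h+1)\,q/n .$$

*Leaves.* We first round the context, so that bit lengths do not grow from one leaf to the next. Replace each $R_j$ by a law $\tilde R_j$, within the same support, whose entries are multiples of a fixed small number. Choose that number so that $\|R_j-\tilde R_j\|_1\le\gamma/(4n)$ and so that $\hat I(P\mid R_j)$ changes by at most $2/n$ for every $P$. This is possible because $g$ is Lipschitz.

Enumerate a bundle, a pile $j$, a credit $q\le n(2\ell+5)$, and $\sigma\in\mathcal N$. For each combination, maximize the reward over the menu subject to

$$\|(P-\sigma)*\tilde R_1*\tilde R_2\|_u\le\gamma q/n,\qquad n\hat I(P\mid\tilde R_j)\ge q-3. \tag{6}$$

This is a linear program, by Proposition 1 and the concavity of $g$. If it is feasible, list an optimal vertex, with the agent in pile $j$ and credit $q$.

The second constraint gives (A). For (B), choose $j$ to maximize $q(P^\circ\mid\tilde R_j)$, and let $q$ be the maximum. By (eq. 5) and Lemma 1 with $\lambda=q/n$, the law $P^\circ$ satisfies (eq. 6) for some $\sigma$. The listed optimum earns at least as much, and its error in the rounded context is at most $2\gamma q/n$. Undoing the rounding adds at most $\gamma/n$, which proves (B).

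*Internal nodes.* Call the procedure on the left child, with the given context. For each candidate returned, with pile laws $P'_1,P'_2$ and credit $q'$, call the procedure on the right child with the context

$$(R_1*P'_1,\ R_2*P'_2).$$

Join each resulting candidate, of credit $q''$, to the left candidate, pile by pile. Let $P$ be the law of the joined candidate, and give it the credit

$$q=\max\{q'+q'',\ q(P\mid R_1),\ q(P\mid R_2)\}.$$

If $q>q'+q''$, move all agents of $T$ into a pile $j$ for which $q=q(P\mid R_j)$.

Property (A) is preserved. If no agent is moved, the gains of the two children add, because their sums telescope. If the agents are moved, (A) follows from (eq. 5).

By (eq. 5) and Lemma 1, some $\sigma\in\mathcal N$ satisfies $\|(P-\sigma)*R_1*R_2\|_u\le\gamma q/n$. Label the candidate by its tool counts, its credit, and the first such $\sigma$. For each label, retain one candidate of greatest reward.

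To prove (B), write $P^\circ=P^\circ_{\rm left}*P^\circ_{\rm right}$. Take the left candidate provided by (B), with law $P'$. In the context that it creates, take the right candidate provided by (B), with law $P''$. Then

$$P^\circ-P'*P''=(P^\circ_{\rm left}-P')*P^\circ_{\rm right}+(P^\circ_{\rm right}-P'')*P' .$$

Convolve with $R_1*R_2$. By (eq. 2) and the two inductive bounds, the error is at most $3\gamma h(q'+q'')/n\le3\gamma hq/n$. Passing to the retained candidate with the same label adds at most $2\gamma q/n$. It preserves the tool counts and the credit, and does not lower the reward. This proves (B).

*The root.* We start with the context $(e_0,e_0)$. By (A), (B) and the choice of $\gamma$, every plan is represented by a candidate with the same tool counts, at least the same value, and risk differing by at most $\varepsilon$.

Every list has length at most $\Lambda=2(n+1)^K\,n(2\ell+5)\,|\mathcal N|$. A call makes at most $\Lambda+1$ recursive calls, and the depth is $\lceil\log_2n\rceil$. The linear programs have quasi-polynomial size and bit length, and every law that arises is a convolution of at most $n$ of their solutions. The total time is $\exp(\mathrm{poly}(K,\log N,1/\varepsilon))$. ■

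### Budgets

**Theorem 3** *For any number of agents, an $\varepsilon$-relaxed solution of a budget problem can be computed deterministically in time $N^{O(K)+(d/\varepsilon)^{O(d)}}$.*

We split the fluctuations into a Gaussian part and a compound Poisson part, as in the uniform limit theorems that begin with Kolmogorov (1956). We then match additive statistics by dynamic programming, as Li and Yuan (2013) do. The essential choice is to split at the scale of the optimal plan's own fluctuations, which may be far smaller than the budget.

We use the following inequality of Esseen (1968). Let $Y_m$ be independent real random variables, and let $Y_m'$ be independent copies. The probability that $\sum_mY_m$ lies in a given interval of length $\tau$ is at most

$$C_0\Big(\sum_m\mathbb E\min\{1,(Y_m-Y_m')^2/\tau^2\}\Big)^{-1/2}, \tag{7}$$

where $C_0$ is an absolute constant.

**Proof:** In this proof, $u(s)$ is the indicator of $s\not\le b$ on all of $\mathbb R^d$. This does not change the risk. The notation $O_d$ hides factors polynomial in $d$. Let the integer $L$ be a sufficiently large fixed power of $\lceil d/\varepsilon\rceil$, and put

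$$w=L^{3/8},\qquad\eta=L^{-3},\qquad\gamma=L^{-5}.$$

Fix an optimal plan, with consumptions $X_m$ and total $S$. We define three objects from it, which the algorithm will guess.

*Scales.* Let $a_m\in\Omega$ be a coordinatewise median of $X_m$, and let

$$A_i(\tau)=\sum_m\mathbb E\min\{1,(X_{mi}-a_{mi})^2/\tau^2\}.$$

Let $\tau_i$ be the least of $1,2,4,\dots$ with $A_i(\tau_i)\le4L$. If $\tau_i>1$, then $A_i(\tau_i)\ge A_i(\tau_i/2)/4>L$.

For a median $a$ we have $\Pr(|Y-Y'|\ge t)\ge\frac12\Pr(|Y-a|\ge t)$. Hence (eq. 7) gives

$$\Pr(b_i-w\tau_i<S_i\le b_i)=O(w/\sqrt L)=O(L^{-1/8})\qquad\text{if }\tau_i>1. \tag{8}$$

For any consumption $X$ and *center* $a\in\Omega$, say that $Z=X-a$ is a *jump* if $|Z_i|\ge\tau_i$ for some $i$. Let $\nu$ be the law of $Z$ restricted to jumps, and let $p$ be its mass. Let $U=(Z_i/\tau_i)_i$ when there is no jump, and $U=0$ otherwise. Then $|U_i|<1$, and $U_i=0$ whenever $\tau_i=1$. For the optimal plan with its medians as centers,

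$$\sum_mp_m\le4dL,\qquad\sum_m\mathbb E\|U_m\|_2^2\le4dL. \tag{9}$$

*Heavy agents.* Call an agent *heavy* if $p_m>\eta$, and *light* otherwise. There are at most $4dL/\eta$ heavy agents.

*A grid.* Add the jump measures of the light agents to the consumption laws of the heavy agents. The sum has mass $O_d(L/\eta)$ and lies on $\{-B-1,\dots,B+1\}^d$. Cut each axis greedily into $O_d(L/(\eta\gamma))$ intervals, each of which is a single point or has marginal mass at most $\gamma$. The products of these intervals form $C=(d/\varepsilon)^{O(d)}$ cells.

Let $\omega$ be the total light jump measure, or the law of one heavy agent. Suppose that the cell masses of a measure $\omega'\ge0$ differ from those of $\omega$ by at most $\gamma$ in total. A translate of $u$ is constant on every cell outside at most $d$ slabs, each of $\omega$-mass at most $\gamma$. Therefore

$$\|\omega-\omega'\|_u\le(d+1)\gamma. \tag{10}$$

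*The algorithm.* Enumerate the scales, the heavy set and the grid. There are $N^{(d/\varepsilon)^{O(1)}}$ possibilities. Put $\theta=\gamma/(3dC)$.

The *statistics* of a heavy agent are the cell masses of its law. Those of a light agent, for a given center, are the cell masses of $\nu$, the vector $\mu=\mathbb EU$, and the matrix $\mathbb EUU^\top$. All statistics lie in $[-1,1]$ and are linear in the law.

Divide their range into boxes of side $\theta/n$. For each agent, bundle, center and box, find a menu point of greatest reward whose statistics lie in the box. For light agents, also require $p\le\eta$. These are linear programs.

Now run a dynamic program over the light agents, using only the points just found. Its state records the sums of the bundles, the centers, the statistics and the matrices $\mu\mu^\top$. Each entry of the last two is first rounded down to a multiple of $\theta/n$. Each state keeps a choice of greatest reward. Finally, combine every terminal state with every choice of computed points for the heavy agents. All this takes time $N^{O(K)+(d/\varepsilon)^{O(d)}}$.

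For the correct guess, replace each agent of the optimal plan by the computed point of its box, and follow the dynamic program. This produces a listed plan, with total consumption $S'$, that has the same tool counts and at least the same value. Moreover:

- its light centers have the same sum as in the optimal plan;
- its other light sums differ by at most $3\theta$ in each entry;
- each cell mass of each heavy agent differs by at most $\theta$.

In particular, its light agents satisfy (eq. 9) with $4dL+1$ in place of $4dL$. It remains to bound its risk.

*Smoothing.* Let $\xi$ have independent coordinates. If $\tau_i>1$, let $\xi_i$ have a fixed smooth density supported in $[0,1]$. Otherwise let $\xi_i=0$. Write $\tau\xi$ for the coordinatewise product, and put

$$\varphi(s)=\mathbb E\,u(s+w\,\tau\xi).$$

In the variables $s_i/\tau_i$ with $\tau_i>1$, the partial derivatives of $\varphi$ of order $r\le3$ are $O(w^{-r})$. The monotonicity of $u$ and (eq. 8) give

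$$\mathbb Eu(S')\le\mathbb E\varphi(S'),\qquad\mathbb E\varphi(S)\le\mathbb Eu(S)+O_d(L^{-1/8}). \tag{11}$$

In each of the two plans, we make three replacements among the light agents. Each estimate holds for all translates of $\varphi$, so the errors of different agents add.

1. Make the jump part $J=Z-\tau U$ independent of $U$. The law of $Z$ changes by $(\mathrm{law}(J)-e_0)*(\mathrm{law}(\tau U)-e_0)$, which costs $O(p\,\mathbb E\|U\|_1)$. By $p_m\le\eta$, (eq. 9) and the Cauchy–Schwarz inequality, the total cost is $O_d(L\sqrt\eta)$.

2. Replace the law of $J$ by the compound Poisson law $\exp(\nu-pe_0)$, where the exponential is taken under convolution. The $\ell_1$ distance is at most $2p^2$ (Le Cam 1960), so the total cost is $O_d(L\eta)$.

3. Replace $U$ by a Gaussian vector with the same mean and covariance. Expand $\varphi$ to second order about the mean. Since $U$ is bounded, both third absolute central moments are $O_d(\mathbb E\|U\|_2^2)$. The total cost is $O_d(L/w^3)$.

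Each total is now a sum of four independent terms: the centers, a Gaussian vector, a compound Poisson vector, and the heavy agents. We compare them in turn.

The centers agree. The Gaussian means and covariances differ by at most $6\theta$ in each entry. Interpolating these parameters linearly and using the derivative bounds shows that this costs $O_d(\theta)$.

The compound Poisson laws are $\exp F$ and $\exp F'$, where $F=\sum_m(\nu_m-p_me_0)$ over the light agents of the optimal plan, and $F'$ is defined likewise. By (eq. 10), $\|F-F'\|_u\le(d+2)\gamma$. We have

$$\exp F-\exp F'=\int_0^1(F-F')*\exp\big(tF+(1-t)F'\big)\,dt ,$$

and the last factor is a probability law. Since $\varphi$ is an average of translates of $u$, this comparison costs at most $(d+2)\gamma$. By (eq. 10) again, the heavy agents together cost $O_d(L\gamma/\eta)$.

Every one of these errors is $O_d(L^{-1/8})$. Together with (eq. 11), they give

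$$\mathbb Eu(S')\le\mathbb Eu(S)+O_d(L^{-1/8})\le\delta+\varepsilon .\qquad■$$

**Corollary 1** *Fix $K$, $d$, $\varepsilon$ and $\delta\in(0,1)$. For budget problems in which all agents can quit, a plan with risk at most $\delta$ and value at least $(1-\varepsilon)\mathrm{OPT}(\delta)$ can be computed in time polynomial in $N$.*

**Proof:** Apply Theorem 3 with accuracy $\varepsilon\delta(1-\delta)$. The resulting plan respects the budget with probability at least $(1-\delta)(1-\varepsilon\delta)\ge(1-\delta)^{1+\varepsilon}$. Proposition 2 raises this to at least $(1-\delta)^{1-\varepsilon^2}\ge1-\delta$, and multiplies the value by $1-\varepsilon$. ■

### Self-Interested Agents

The proof of Theorem 2 has two further freedoms. A menu may be a union of quasi-polynomially many polytopes of quasi-polynomial size, since a leaf can try each of them. Also, $\|\cdot\|_u$ may be the maximum over $N$ different penalties, since this only enlarges the union bound in Lemma 1. These remarks extend the result to games.

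**Corollary 2** *Consider a game with any number of players, in which every action contributes a vector in $\mathbb Z^d_{\ge0}$ and the total always lies in $\{0,\dots,B\}^d$. Suppose that each player's payoff is a tabulated $[0,1]$-valued function of its own action and the total. In time $\exp(\mathrm{poly}(\log N,1/\varepsilon))$, one can compute mixed strategies in which every action played is within $\varepsilon$ of a best response.*

**Proof:** Let $\|\cdot\|_u$ range over the payoff tables of all players and actions. Fix a Nash equilibrium with contribution laws $P_m$. For a set $T$ of players, write $P_T$ for the convolution of their laws.

Start with $\mathcal H=\emptyset$, and add a player $m\notin\mathcal H$ as long as one has $I(P_m\mid P_{\mathcal H})>\varepsilon^2$. At most $\ell/\varepsilon^2$ players are added. Let $\mathcal L$ be the set of remaining players. By Pinsker's inequality, each $m\in\mathcal L$ has a point $a$ with $\|(P_m-e_a)*P_{\mathcal H}\|_1\le2\varepsilon$.

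By sampling, each $m\in\mathcal H$ has a strategy within its equilibrium support whose law $Q_m$ satisfies $\|P_m-Q_m\|_u\le\varepsilon/|\mathcal H|$. There is also a law $\sigma$ with $\|P_{\mathcal L}-\sigma\|_u\le\varepsilon$. All of these can be taken uniform on $\mathrm{poly}(\log N,1/\varepsilon)$ samples, so we can enumerate them along with $\mathcal H$.

Allow player $m\in\mathcal L$ those strategies, with law $Q_m$, for which some $a\in\Omega$ satisfies two conditions:

- $\|(Q_m-e_a)*Q_{\mathcal H}\|_u\le4\varepsilon$;
- every action played is within $8\varepsilon$ of a best response to the law $e_{-a}*\sigma*Q_{\mathcal H}$.

For each $a$, this is a polytope. The equilibrium strategy is allowed, because the law that its player faces is within $4\varepsilon$ of $e_{-a}*\sigma*Q_{\mathcal H}$.

Run the procedure of Theorem 2 on these menus. Its list contains a profile with $\|Q_{\mathcal L}-P_{\mathcal L}\|_u\le\varepsilon$. In that profile, a player in $\mathcal L$ faces a law within $6\varepsilon$ of $e_{-a}*\sigma*Q_{\mathcal H}$, so its actions are within $20\varepsilon$ of optimal. A player in $\mathcal H$ faces a law within $2\varepsilon$ of the one it faces in equilibrium, so its actions are within $4\varepsilon$ of optimal. We test every listed profile, and rescale $\varepsilon$. ■

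## Conclusions and Future Work

Loose coupling remains useful when the shared constraint concerns a whole distribution and not only its mean. For fixed numbers of resource types and a unary budget, a team of any size can be planned for, to fixed accuracy, in polynomial time under a chance constraint and in quasi-polynomial time under an arbitrary penalty on its total consumption. Theorem 1 indicates that two agents already require these kinds of running time.

The results concern asymptotic complexity. The exponents are large, and we have not implemented the algorithms. The error in the risk is additive, so the exponent in Corollary 1 grows polynomially in $1/\delta$, and we do not know whether it can be made polynomial in $\log(1/\delta)$. We also leave open whether Corollary 1 extends to budgets written in binary, and which penalties other than budgets admit polynomial-time schemes.
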